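# A short proof and a correction of the convergence theorem for a self-adaptive inertial extragradient method for split pseudomonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Owolabi, Alakoya, and Mewomo stated that their self-adaptive inertial extragradient method converges strongly for a class of split variational inequality problems with a uniformly continuous pseudomonotone operator. We show that this theorem is false as stated, already on the real line, and give a short self-contained proof of its correct form. We keep their hypotheses, including the Lipschitz condition on the quasi-pseudocontraction and the parameter range that they use implicitly. The iterates then converge strongly to the designated solution if and only if $\min\{\alpha_n/\lambda_n^2,R(y_n)\}\to0$, where $\alpha_n$ is the viscosity weight, $\lambda_n$ is the step size, and $R(y_n)$ is the natural residual. This condition holds whenever the step sizes stay away from zero, as the original proof requires. For every operator in their class, it can also be enforced by choosing the control parameters during the iteration, without a linesearch.

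**Keywords:** split variational inequality problem, pseudomonotone operator, self-adaptive step size, viscosity method, counterexample

**MSC 2020:** 65K15, 47J25, 65J15, 90C33

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subset H_1$ be nonempty, closed, and convex. The variational inequality problem (VIP) for $f:H_1\to H_1$ asks for a point of
$$VI(C,f)=\{q\in C:\langle fq,x-q\rangle\ge0\ \ \forall x\in C\}.$$
For monotone Lipschitz operators, the classical methods are those of Korpelevich [1] and Tseng [2].

Censor et al. [3] introduced the split VIP. Tian and Jiang [4] studied the version in which one seeks a point of
$$\Gamma=\{q\in VI(C,f):Aq\in F(S)\},$$
where $A:H_1\to H_2$ is bounded and linear and $F(S)$ is the fixed point set of $S:H_2\to H_2$. They obtained weak convergence for monotone Lipschitz $f$. Ogwo et al. [5] used a linesearch to obtain strong convergence for a class of pseudomonotone Lipschitz operators.

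Owolabi, Alakoya, and Mewomo [6] proposed Algorithm 3.1 below, which needs no linesearch. It adds inertia and a viscosity step [7] to Tseng's method, with step sizes of the types used in [8,9]. Their main result reads as follows, in the notation of Section 3.

**Statement 1.1.** [6, Theorem 4.4] *Under conditions (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the point $x^*=P_\Gamma g(x^*)$.*

**This statement is false, so it cannot be proved at its stated strength.** Its proof depends on [6, Lemma 4.1], which asserts that the step sizes $\lambda_n$ have a positive limit. That lemma starts from $\|fz_n-fy_n\|\le K\|z_n-y_n\|+\varepsilon$ and takes $\varepsilon$ proportional to $\|z_n-y_n\|$. However, $K$ depends on $\varepsilon$ and hence on $n$. In Example 5.1, both the lemma and the theorem fail.

Under the standing assumptions of Section 3, we prove the following.

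1. Given (C1)–(C4), the conclusion of Statement 1.1 holds if and only if one further condition, (C5), holds (Theorem 4.4).
2. Condition (C5) is automatic if $\inf_n\lambda_n>0$, and in particular if $f$ is also Lipschitz on bounded sets (Corollary 4.5). This covers every case in which the argument of [6] is valid.
3. For every $f$ satisfying (C2), the parameters $\alpha_n,\varepsilon_n$ can be chosen during the iteration so that the method converges strongly (Corollary 4.6).

The convergence proof consists of one descent inequality and one subsequence argument. It does not use Maingé's lemma [10] or the two cases that come with it. The perturbation argument of [6, Lemma 4.3], which follows the pattern of Vuong [11], is replaced by a maximization over a ball. All auxiliary lemmas are proved here.

The closest earlier work on vanishing step sizes is by Wang, Liu, and Yang [12]. They study Tseng's method with the same step rule and uniformly continuous $f$, without the split, inertial, and viscosity steps. They show that decreases of $\lambda_n$ cause only summable errors and that $\liminf_n\|z_n-y_n\|/\lambda_n=0$. We use both ideas, in Lemma 4.1 and Corollary 4.6, respectively. Sun, Zhang, and Zhao [13] refute a similar Lipschitz claim in Khobotov's work and treat non-Lipschitz monotone problems by restarting an anchored method. Scale conditions between viscosity weights and vanishing resolvent parameters are studied in [14].

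We also use the known device of keeping the descent term, divided by $\alpha_n$, inside Xu's recursion [15]. It comes from the literature on split feasibility problems and is close in spirit to the lemma of Saejung and Yotkaew [16].

Section 2 contains three elementary lemmas, and Section 3 recalls the algorithm. The convergence results are proved in Section 4, the counterexample is given in Section 5, and Section 6 concludes.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The metric projection $P_C$ is nonexpansive and is characterized by
$$z=P_Cx\iff z\in C\ \text{ and }\ \langle x-z,y-z\rangle\le0\quad\forall y\in C.\tag{1}$$
Expanding the squares around $y$ gives the identity
$$\|b-q\|^2=\|a-q\|^2-\|a-y\|^2+\|b-y\|^2-2\langle a-b,y-q\rangle.\tag{2}$$
If $f:H_1\to H_1$ is uniformly continuous, there is $K>0$ such that
$$\|fx-fy\|\le K\|x-y\|+1\quad\forall x,y\in H_1.\tag{3}$$
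Indeed, choose $K$ so that $f$ varies by at most $1$ over distances at most $1/K$, and subdivide the segment $[x,y]$.

**Definition 2.1.**

(i) The operator $f$ is *pseudomonotone* if $\langle fx,y-x\rangle\ge0$ implies $\langle fy,y-x\rangle\ge0$ for all $x,y\in H_1$.

(ii) The mapping $S$ is *quasi-pseudocontractive* if $F(S)\ne\emptyset$ and $\|Sx-q\|^2\le\|x-q\|^2+\|x-Sx\|^2$ for all $x\in H_2$ and $q\in F(S)$. This inequality is equivalent to $\langle x-Sx,x-q\rangle\ge0$.

(iii) The mapping $I-S$ is *demiclosed at zero* if $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$ imply $v\in F(S)$.

The next three lemmas are known; see [15], [17], and [18], respectively.

**Lemma 2.2.** *Let $a_n,\delta_n\ge0$ and $\beta_n\in[0,1]$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_nt_n+\delta_n$ for large $n$. If $\sum\beta_n=\infty$, $\sum\delta_n<\infty$, and $\limsup t_n\le0$, then $a_n\to0$.*

**Proof.** Given $\epsilon>0$, take $N$ so large that $\sum_{j\ge N}\delta_j\le\epsilon$ and, for $n\geq N$, the recursion holds with $t_n\le\epsilon$. By induction,
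$$a_{n+1}\le a_N\prod_{j=N}^n(1-\beta_j)+\epsilon+\sum_{j=N}^n\delta_j.$$
The product tends to zero, so $\limsup a_n\le2\epsilon$. $\square$

**Lemma 2.3.** *Let $f$ be continuous and pseudomonotone, and let $S$ be continuous and quasi-pseudocontractive. Then*
$$VI(C,f)=\{q\in C:\langle fx,x-q\rangle\ge0\ \ \forall x\in C\},$$
$$F(S)=\{q\in H_2:\langle x-Sx,x-q\rangle\ge0\ \ \forall x\in H_2\}.$$
*In particular, $\Gamma$ is closed and convex.*

**Proof.** The inclusions $\subset$ follow from Definition 2.1. For the reverse inclusions, replace $x$ by $q+t(x-q)$, divide by $t$, and let $t\downarrow0$. This gives $\langle fq,x-q\rangle\ge0$ for all $x\in C$ in the first case, and $\langle q-Sq,x-q\rangle\ge0$ for all $x\in H_2$ in the second. $\square$

**Lemma 2.4.** *Let $S$ be $L$-Lipschitz and quasi-pseudocontractive, let $0<\eta<\xi<1/(1+\sqrt{1+L^2})$, and put*
$$T=(1-\eta)I+\eta S((1-\xi)I+\xi S).$$
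*Then $L\xi<1$ and, for $x\in H_2$ and $q\in F(S)$,*
$$2\langle x-Tx,x-q\rangle\ge\|x-Tx\|^2,\qquad\|x-Tx\|\ge\eta(1-L\xi)\|x-Sx\|.$$

**Proof.** The bound on $\xi$ says that $1-2\xi-L^2\xi^2>0$, so $L\xi<1$. Put $B=I-S$, $v=x-\xi Bx$, and $h=x-Sv=\xi Bx+Bv$. Then
$$x-Tx=\eta h,\qquad\|h-Bx\|=\|Sx-Sv\|\le L\xi\|Bx\|,$$
which gives the second inequality. Since $\langle Bx,x-q\rangle\ge0$ and $\langle Bv,v-q\rangle\ge0$,
$$2\langle h,x-q\rangle\ge2\xi\langle Bv,Bx\rangle=\xi\big(\|h\|^2+(1-2\xi)\|Bx\|^2-\|h-Bx\|^2\big)\ge\xi\|h\|^2.$$
Multiplying by $\eta$ and using $\eta<\xi$ gives the first. $\square$

## 3 The algorithm

The following are our *standing assumptions*. The mapping $g:H_1\to H_1$ is a contraction with constant $\rho\in(0,1)$, the operator $A$ is bounded and linear, and $\Gamma\ne\emptyset$. The data $S,\eta,\xi,T$ are as in Lemma 2.4, and $I-S$ is demiclosed at zero. The conditions of [6] are:

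- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.
- **(C2)** $f$ is pseudomonotone and uniformly continuous on $H_1$, and $\|fv\|\le\liminf\|fv_n\|$ whenever $\{v_n\}\subset C$ and $v_n\rightharpoonup v$.
- **(C3)** $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$.
- **(C4)** $\psi_n\ge0$ and $\sum\psi_n<\infty$.

**Algorithm 3.1.** [6]

**Step 0:** Fix $x_0,x_1\in H_1$, $\lambda_1>0$, $\theta\ge0$, $\mu\in(0,1)$, and $0<\underline\phi\le\phi_n\le\overline\phi<1$. Set $n=1$.

**Step 1:** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2:** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3:** With $s_n=(I-T)Aw_n$, set
$$z_n=P_C(w_n-\tau_nA^*s_n),$$
where $\tau_n=\phi_n\|s_n\|^2/\|A^*s_n\|^2$ if $s_n\ne0$, and $\tau_n\ge0$ is arbitrary otherwise.

**Step 4:** Set $y_n=P_C(z_n-\lambda_nfz_n)$.

**Step 5:** Set
$$u_n=y_n-\lambda_n(fy_n-fz_n),\qquad x_{n+1}=\alpha_ng(w_n)+(1-\alpha_n)u_n,$$
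$$\lambda_{n+1}=\min\left\{\frac{\mu\|z_n-y_n\|}{\|fz_n-fy_n\|},\ \lambda_n+\psi_n\right\},$$
where the quotient is read as $+\infty$ if $fz_n=fy_n$. Increase $n$ by one and return to Step 1.

**Remark 3.2.** The Lipschitz condition on $S$ and the range of $\eta,\xi$ are not listed among the conditions of [6]. They enter there through Lemma 2.5 and Remark 3.2(2), so we state them explicitly. Our counterexample satisfies them.

**Remark 3.3.** By Lemma 2.3, $P_\Gamma g$ is a well-defined contraction. Let $x^*$ be its fixed point and put $b=g(x^*)-x^*$. By (1) applied to $\Gamma$,
$$\langle b,p-x^*\rangle\le0\quad\forall p\in\Gamma.\tag{4}$$

## 4 Convergence analysis

Put
$$R(x)=\|x-P_C(x-fx)\|,$$
$$D_n=\|w_n-z_n\|^2+\|z_n-y_n\|^2+\|(I-S)Aw_n\|^2.$$
The *natural residual* $R$ is continuous and vanishes on $VI(C,f)$. Clearly, $0<\lambda_n\le\lambda_1+\sum\psi_j$.

In the following lemmas we assume (C1)–(C4), except that $\sum\alpha_n=\infty$ is not needed.

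**Lemma 4.1.** *Algorithm 3.1 is well defined. There are $c>0$ and a summable sequence $e_n\ge0$ such that, for $q\in\Gamma$ and all large $n$,*
$$\|u_n-q\|^2\le\|w_n-q\|^2-cD_n+e_n^2.\tag{5}$$
*Moreover,*
$$R(y_n)\le\|z_n-y_n\|/\lambda_n+\|fz_n-fy_n\|.\tag{6}$$

**Proof.** Lemma 2.4 gives $2\langle A^*s_n,w_n-q\rangle\ge\|s_n\|^2$. Thus $s_n\ne0$ implies $A^*s_n\ne0$, so that $\tau_n$ is defined and $\tau_n\ge\underline\phi/\|A\|^2$.

The vector $a_n=\tau_nA^*s_n$ satisfies $\|a_n\|^2=\phi_n\tau_n\|s_n\|^2$. By (1), $\langle w_n-z_n,z_n-q\rangle\ge\langle a_n,z_n-q\rangle$. Hence
$$\begin{aligned}\|z_n-q\|^2&\le\|w_n-q\|^2-\|w_n-z_n\|^2-2\langle a_n,w_n-q\rangle+2\langle a_n,w_n-z_n\rangle\\&\le\|w_n-q\|^2-\big(1-\overline\phi^{\,1/2}\big)\big(\|w_n-z_n\|^2+\tau_n\|s_n\|^2\big),\end{aligned}\tag{7}$$
where we used $2\|a_n\|\|w_n-z_n\|\le\overline\phi^{\,1/2}(\|w_n-z_n\|^2+\tau_n\|s_n\|^2)$.

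Next we view Tseng's step as in Solodov and Svaiter [19]. Put $\zeta_n=(z_n-y_n)/\lambda_n-fz_n$, so that $z_n-u_n=\lambda_n(\zeta_n+fy_n)$. By (1), $\langle\zeta_n,x-y_n\rangle\le0$ for all $x\in C$, and therefore $y_n=P_C(y_n+\zeta_n)$. Nonexpansiveness gives $R(y_n)\le\|\zeta_n+fy_n\|$, which implies (6); compare [13, Proposition 1].

Both $\langle\zeta_n,y_n-q\rangle$ and $\langle fy_n,y_n-q\rangle$ are nonnegative, the latter by Lemma 2.3. Thus (2) yields
$$\|u_n-q\|^2\le\|z_n-q\|^2-\|z_n-y_n\|^2+\|u_n-y_n\|^2.\tag{8}$$

To bound the last term, let $d_n=\lambda_n+\psi_n-\lambda_{n+1}\ge0$. Telescoping shows that $\sum d_n<\infty$. Fix $\nu\in(\mu,1)$. Since $\lambda_n\le\lambda_{n+1}+d_n$, the step rule and (3) give, for large $n$,
$$\|u_n-y_n\|=\lambda_n\|fz_n-fy_n\|\le(\mu+Kd_n)\|z_n-y_n\|+d_n\le\nu\|z_n-y_n\|+d_n.$$
By convexity of the square,
$$\|u_n-y_n\|^2\le\nu\|z_n-y_n\|^2+e_n^2,\qquad e_n=d_n/\sqrt{1-\nu}.$$

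Insert this and (7) into (8). By Lemma 2.4 and the lower bound on $\tau_n$, the term $\tau_n\|s_n\|^2$ is at least a fixed positive multiple of $\|(I-S)Aw_n\|^2$. This proves (5). $\square$

**Lemma 4.2.** *The sequences $\{x_n\},\{w_n\},\{z_n\},\{y_n\},\{u_n\}$ are bounded. With $\gamma=1-\rho^2$, there is $M>0$ such that, for all large $n$,*
$$\|x_{n+1}-x^*\|^2\le(1-\gamma\alpha_n)\|x_n-x^*\|^2+\alpha_nt_n+e_n^2,\tag{9}$$
*where*
$$t_n=2\langle b,x_{n+1}-x^*\rangle+M\frac{\varepsilon_n}{\alpha_n}-\frac{cD_n}{2\alpha_n}.$$

**Proof.** We have
$$x_{n+1}-x^*-\alpha_nb=\alpha_n\big(g(w_n)-g(x^*)\big)+(1-\alpha_n)(u_n-x^*).\tag{10}$$
For large $n$, we also have $\|w_n-x_n\|\le\varepsilon_n\le\alpha_n\le\frac12$ and, by (5), $\|u_n-x^*\|\le\|w_n-x^*\|+e_n$. Taking norms in (10), we obtain
$$\begin{aligned}\|x_{n+1}-x^*\|&\le(1-(1-\rho)\alpha_n)\|x_n-x^*\|+\alpha_n(1+\|b\|)+e_n\\&\le\max\left\{\|x_n-x^*\|,\frac{1+\|b\|}{1-\rho}\right\}+e_n.\end{aligned}$$
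Since $\sum e_n<\infty$, the sequences $\{x_n\}$ and $\{w_n\}$ are bounded. By (5), so are $\{u_n\}$ and $\{D_n\}$, and hence $\{z_n\}$ and $\{y_n\}$.

Taking squared norms in (10) and using convexity and (5), we get
$$\|x_{n+1}-x^*\|^2-2\alpha_n\langle b,x_{n+1}-x^*\rangle\le(1-\gamma\alpha_n)\|w_n-x^*\|^2-\tfrac c2D_n+e_n^2.$$
By boundedness, $\|w_n-x^*\|^2\le\|x_n-x^*\|^2+M\varepsilon_n$ for some $M>0$, and (9) follows. $\square$

**Lemma 4.3.** *If $p_n\rightharpoonup p$ and $R(p_n)\to0$, then $p\in VI(C,f)$.*

**Proof.** Put $v_n=P_C(p_n-fp_n)$. Then $v_n-p_n\to0$, so $v_n\rightharpoonup p$ and $p\in C$. By (1) and uniform continuity, for each $x\in C$,
$$\langle fv_n,x-v_n\rangle\ge\langle p_n-v_n+fv_n-fp_n,\ x-v_n\rangle\to0.\tag{11}$$

Suppose that $p\notin VI(C,f)$. Then $fp\ne0$, and Lemma 2.3 provides $x\in C$ with $\langle fx,x-p\rangle<0$. Since $f$ is continuous and $\{v_n\}$ is bounded with weak limit $p$, there is $r>0$ such that, for all large $n$,
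$$\langle fx',x'-v_n\rangle<0\quad\text{whenever }\|x'-x\|\le r.$$
Pseudomonotonicity forces $\langle fv_n,x'-v_n\rangle<0$ on the same ball. Maximizing over $x'$ gives
$$\langle fv_n,x-v_n\rangle\le-r\|fv_n\|.$$
By (C2), the upper limit of the right side is at most $-r\|fp\|<0$. This contradicts (11). $\square$

**Theorem 4.4.** *Let the standing assumptions and (C1)–(C4) hold. The sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*=P_\Gamma g(x^*)$ if and only if*
$$\min\left\{\frac{\alpha_n}{\lambda_n^2},\ R(y_n)\right\}\to0.\tag{C5}$$

**Proof.** Assume (C5). By (9) and Lemma 2.2, it suffices to show that $\limsup t_n\le0$. Suppose instead that $t_n\ge\delta>0$ along a subsequence, on which we may also assume that $x_n\rightharpoonup p$. All limits in the sufficiency argument are taken along this subsequence.

The first two terms of $t_n$ are bounded, so $t_n>0$ forces $D_n\le M'\alpha_n$ for some constant $M'$. Hence $w_n-z_n$, $z_n-y_n$, and $(I-S)Aw_n$ tend to zero. So do
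$$w_n-x_n,\qquad u_n-y_n=\lambda_n(fz_n-fy_n),\qquad x_{n+1}-u_n=\alpha_n(g(w_n)-u_n).$$
Thus $w_n$, $y_n$, and $x_{n+1}$ converge weakly to $p$. Demiclosedness gives $Ap\in F(S)$.

By (6),
$$R(y_n)\le(M'\alpha_n/\lambda_n^2)^{1/2}+o(1).$$
Whichever term attains the minimum in (C5), it follows that $R(y_n)\to0$. Lemma 4.3 now shows that $p\in\Gamma$. By (C3) and (4),
$$\delta\le\limsup t_n\le2\langle b,p-x^*\rangle\le0,$$
a contradiction. Therefore $x_n\to x^*$.

Conversely, if $x_n\to x^*$, then (9) gives $D_n\to0$. Hence $y_n\to x^*$ and $R(y_n)\to R(x^*)=0$. $\square$

**Corollary 4.5.** *Under the standing assumptions and (C1)–(C4), $x_n\to x^*$ in each of the following cases:*

*(i) $\alpha_n/\lambda_n^2\to0$;*

*(ii) $\inf_n\lambda_n>0$;*

*(iii) $f$ is Lipschitz on bounded sets.*

**Proof.** Clearly, (ii) implies (i), which implies (C5). In case (iii), let $\ell>0$ be a Lipschitz constant on a ball containing all $z_n$ and $y_n$. By induction, $\lambda_n\ge\min\{\lambda_1,\mu/\ell\}$, so (ii) holds. $\square$

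The weight $\alpha_n$ is not needed until $y_n$ has been computed. This allows us to enforce (C5) for every operator satisfying (C2).

**Corollary 4.6.** *Let the standing assumptions, (C2), and (C4) hold. Put $k_1=1$. At iteration $n$ of Algorithm 3.1, let*
$$\sigma_n=\frac{\min\{1,\lambda_n^2\}}{(n+1)^2},\qquad\varepsilon_n=\frac{\sigma_n}{n},$$
*and after Step 4 set*
$$(\alpha_n,k_{n+1})=\begin{cases}\left(\dfrac1{k_n+1},\ k_n+1\right),&\text{if }\|z_n-y_n\|\le\lambda_n/k_n,\\[2mm](\sigma_n,\ k_n),&\text{otherwise.}\end{cases}$$
*Then (C1), (C3), and (C5) hold, and $x_n\to x^*$.*

**Proof.** Call $n$ *active* if the first alternative occurs. The successive active weights are $\frac12,\frac13,\dots$, so $\alpha_n\to0$. Since $k_n\le n$, we have $\alpha_n\ge\sigma_n$, which gives (C3). Thus Lemmas 4.1 and 4.2 apply.

Suppose that only finitely many indices are active, so that $k_n=k$ eventually. Then $\sum\alpha_n$ and $\sum\varepsilon_n$ are finite, and summing (9) gives $\sum D_n<\infty$. In particular, $z_n-y_n\to0$. For large $n$, we therefore have
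$$\|fz_n-fy_n\|\le\mu/k\qquad\text{and}\qquad\|z_n-y_n\|>\lambda_n/k.$$
The step rule then gives $\lambda_{n+1}\ge\lambda_n$ for large $n$. So $\|z_n-y_n\|$ stays away from zero, a contradiction.

Hence $k_n\to\infty$ and $\sum\alpha_n=\infty$, which completes (C1). Along the active indices, $\|z_n-y_n\|/\lambda_n\to0$. Since $\{\lambda_n\}$ is bounded, (6) and uniform continuity give $R(y_n)\to0$ along them. At the other indices, $\alpha_n/\lambda_n^2\le(n+1)^{-2}$. Thus (C5) holds, and Theorem 4.4 applies. $\square$

## 5 A counterexample

**Example 5.1.** Let $H_1=H_2=C=\mathbb R$, $A=S=I$, $g\equiv1$, and
$$fx=\max\{-1,\min\{1,x^{1/3}\}\}.$$
Then $f$ is nondecreasing and uniformly continuous, so (C2) holds, and $\Gamma=\{0\}$. The standing assumptions hold with $L=1$ and any admissible $\eta,\xi$.

Take $\theta_n=0$ and $\varepsilon_n=\alpha_n^2$. Let $x_0,x_1,\lambda_1,\mu$ and the summable sequence $\{\psi_n\}$ be arbitrary. Since $T=I$, we have $z_n=w_n=x_n$, and the algorithm becomes
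$$y_n=x_n-\lambda_nfx_n,\qquad x_{n+1}=\alpha_n+(1-\alpha_n)(x_n-\lambda_nfy_n).\tag{12}$$

*(a) For every $\{\alpha_n\}$ satisfying (C1), $\liminf\lambda_n=0$.*

Otherwise, Corollary 4.5(ii) gives $x_n\to0$, and then $y_n\to0$. Infinitely many $x_n$ are nonzero, because $x_n=0$ implies $x_{n+1}=\alpha_n$. For large $n$ with $x_n\ne0$, we have $y_n\ne x_n$ and
$$\lambda_{n+1}\le\mu\,\frac{x_n-y_n}{x_n^{1/3}-y_n^{1/3}}=\mu\big(x_n^{2/3}+x_n^{1/3}y_n^{1/3}+y_n^{2/3}\big).$$
The right side tends to zero, a contradiction. Thus [6, Lemma 4.1] fails for every admissible choice of weights.

*(b) For some $\{\alpha_n\}$ satisfying (C1), $x_n\ge\frac12$ infinitely often.*

We define the weights in consecutive stages $k=2,3,\dots$. In stage $k$, first use $\alpha_n=1/(n+1)$ until an index $N$ is reached with
$$\lambda_N+\sum_{j\ge N}\psi_j\le\frac1{4k}.$$
Such an index exists by (a), applied to the weight sequence that continues with $1/(n+1)$ forever. Whatever the later weights are, the step rule gives $\lambda_n\le1/(4k)$ for all $n\ge N$.

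From index $N$ on, use $\alpha_n=1/k$. Since $|f|\le1$, equation (12) gives
$$|x_{n+1}-1|-\tfrac14\le\left(1-\tfrac1k\right)\left(|x_n-1|-\tfrac14\right).$$
So $x_n\ge\frac12$ after sufficiently many such steps. End stage $k$ as soon as at least $k$ of these steps have been made and $x_n\ge\frac12$.

The resulting weights lie in $(0,1)$ and tend to zero, and each stage contributes at least $1$ to their sum. Hence (C1)–(C4) all hold. Nevertheless, $x_n\ge\frac12$ infinitely often, while $\Gamma=\{0\}$. This disproves Statement 1.1 and, since $g$ is constant, also [6, Corollary 4.5].

**Remark 5.2.** The weights in (b) are not monotone, which (C1) permits. We do not decide whether convergence can fail, for some $f$ satisfying (C2), with a particular prescribed sequence such as $\alpha_n=1/(n+1)$.

## 6 Conclusion

The strong convergence theorem of [6] fails under (C1)–(C4) alone, because the step sizes can become so small that the viscosity term pulls the iterates away from the solution set. Under the standing assumptions and (C1)–(C4), condition (C5) is necessary and sufficient for its conclusion, and the proof needs only one descent inequality and one subsequence argument. The condition is automatic when the operator is also Lipschitz on bounded sets. For the full class of operators considered in [6], the parameter rule of Corollary 4.6 gives strong convergence without a linesearch.
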